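# A SHORT PROOF OF THE OPTIMALITY CRITERIA FOR SUBMODULAR FLOWS WITH AN M-CONVEX COST

Claude

*Autonomous unpublished manuscript*

Murota characterized the optimal solutions of the integral submodular flow problem with an M-convex boundary cost in two ways, by vertex potentials and by the absence of negative cycles. We give a short self-contained proof of both criteria in their original generality: costs lie in any totally ordered abelian group, and the capacities and the domain may be unbounded. Two applications of the exchange axiom show that M-concavity survives optimization over one arc of unit capacity. Hence a perturbed optimal value is M-concave, and its triangle inequality excludes all negative cycles at once.

## 1. Introduction

The submodular flows of Edmonds–Giles [4] unify network flows and (poly)matroid intersection; see Fujishige [5]. Murota [10] added to this model a nonseparable cost on the boundary of the flow, subject to an exchange axiom modeled on the valuated matroids of Dress–Wenzel [3]. His optimality criteria for the resulting problem underlie the duality theory of discrete convex analysis [11].

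The data are a finite directed graph $G=(V,A)$, capacities $\underline c:A\to\mathbb Z\cup\{-\infty\}$ and $\overline c:A\to\mathbb Z\cup\{+\infty\}$, arc costs $\gamma:A\to R$, and an M-concave function $\omega:\mathbb Z^V\to R\cup\{-\infty\}$ (see Section 2.1). Here $R$ is a totally ordered abelian group, such as $\mathbb Z$ or $\mathbb R$. With $\chi_v$ denoting the unit vector of $v\in V$, the boundary of a flow $\varphi:A\to\mathbb Z$ is
$$\partial\varphi=\sum_{a=(u,v)\in A}\varphi(a)(\chi_u-\chi_v).$$

**[Problem (P)]** Minimize
$$\Gamma(\varphi)=\sum_{a\in A}\gamma(a)\varphi(a)-\omega(\partial\varphi)$$
over the *feasible* flows, that is, the $\varphi:A\to\mathbb Z$ with $\underline c\le\varphi\le\overline c$ and $\omega(\partial\varphi)\ne-\infty$.

The main result of [10], its Theorems 3.1 and 3.2, says that three properties of a feasible flow are equivalent: it is optimal, it admits a potential, and its auxiliary network has no negative cycle. The difficult part is to show that an optimal flow has no negative cycle. A cycle may call for several exchanges in the argument of $\omega$, and their joint effect need not be the sum of their separate effects. The result need not even be feasible.

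The known proofs deal with this in different ways. The original one cancels a negative cycle with the fewest arcs. It uses duality for weighted bipartite matching and a cycle-covering argument of Fujishige to show that a certain optimal matching is unique, and then imports the "unique-max lemma" from [8]. For the equivalent M-convex intersection theorem, the proof in [11, Chapter 8] passes through convex extensions, the separation theorem of convex analysis, and the intersection theory of base polyhedra. The later direct proof [12] argues through a shortest-path augmentation algorithm.

The proof given here cancels no cycle, and needs no matching, polyhedron, or algorithm. It rests on the fact that the function
$$x\mapsto\max\{\omega(x+\chi_s)+\alpha,\ \omega(x+\chi_t)+\beta\}\qquad(s,t\in V;\ \alpha,\beta\in R)$$
is M-concave whenever $\omega$ is (Lemma 2.3). Applying this once for each residual arc of an optimal flow, we absorb the network into a single M-concave function. The local differences of that function give lower bounds on the auxiliary arc lengths. These bounds satisfy the triangle inequality, so no cycle is negative.

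The statement of Lemma 2.3 is a special case of a known theorem on induction through networks (Remark 2.2). Our contribution is its proof by two exchanges, and the observation that this case already yields the optimality criteria.

Section 2 derives three lemmas from the exchange axiom. Section 3 states the criteria, Section 4 records the intersection theorem as a corollary, and Section 5 proves the criteria. No outside result is used.

## 2. M-concave functions

### 2.1. Definitions

For $x\in\mathbb Z^V$ and $p:V\to R$ we write
$$\operatorname{supp}^+(x)=\{v\mid x(v)>0\},\qquad \operatorname{supp}^-(x)=\{v\mid x(v)<0\},$$
$$\|x\|=\sum_{v\in V}|x(v)|,\qquad \langle p,x\rangle=\sum_{v\in V}x(v)p(v).$$
A function $\omega:\mathbb Z^V\to R\cup\{-\infty\}$ is *M-concave* if $\operatorname{dom}\omega=\{x\mid\omega(x)\neq-\infty\}$ is nonempty and the following axiom holds.

**(EXC)** Whenever $x,y\in\operatorname{dom}\omega$ and $u\in\operatorname{supp}^+(x-y)$, some $v\in\operatorname{supp}^-(x-y)$ satisfies
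$$\omega(x)+\omega(y)\le\omega(x-\chi_u+\chi_v)+\omega(y+\chi_u-\chi_v).\tag{2.1}$$

In this case $-\omega$ is called M-convex. The axiom is clearly preserved by a translation of the argument, and by passing from $\omega$ to
$$\omega[p](x)=\omega(x)+\langle p,x\rangle.$$
For $x\in\operatorname{dom}\omega$ and $u,v\in V$ we put
$$\omega(x,u,v)=\omega(x-\chi_u+\chi_v)-\omega(x).$$
In particular $\omega(x,u,u)=0$.

### 2.2. Fundamental properties

Throughout this subsection $\omega$ is M-concave.

**Lemma 2.1.** ("local optimality") *If $x\in\operatorname{dom}\omega$ and $\omega(x,u,v)\le0$ for all $u,v\in V$, then $x$ maximizes $\omega$.*

**Proof.** We show $\omega(y)\le\omega(x)$ for $y\in\operatorname{dom}\omega$ by induction on $\|x-y\|$. If $y\ne x$, then (EXC), applied to $(x,y)$ or to $(y,x)$, gives $u\in\operatorname{supp}^+(x-y)$ and $v\in\operatorname{supp}^-(x-y)$ satisfying (2.1). Since $\omega(x,u,v)\le 0$, we get $\omega(y)\le\omega(y+\chi_u-\chi_v)$. The point $y+\chi_u-\chi_v$ is closer to $x$ than $y$ is, so the induction hypothesis applies. ∎

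**Lemma 2.2.** ("triangle inequality") *For $x\in\operatorname{dom}\omega$ and $u,v,w\in V$,*
$$\omega(x,u,v)+\omega(x,v,w)\le\omega(x,u,w).$$

**Proof.** We may assume that $v\notin\{u,w\}$ and that the left side is finite. Apply (EXC) at $u$ to the points $x-\chi_v+\chi_w$ and $x-\chi_u+\chi_v$. Their difference $\chi_u+\chi_w-2\chi_v$ is negative only at $v$, so
$$\omega(x-\chi_v+\chi_w)+\omega(x-\chi_u+\chi_v)\le\omega(x-\chi_u+\chi_w)+\omega(x).$$
Now subtract $2\omega(x)$. ∎

**Remark 2.1.** Both lemmas are standard (see [10, Theorem 2.2] and [11, Chapter 6]). We have included the usual proofs for completeness. ∎

The next lemma is the key step.

**Lemma 2.3.** ("one-arc lemma") *For $s,t\in V$ and $\alpha,\beta\in R$, the function*
$$\omega'(x)=\max\{\omega(x+\chi_s)+\alpha,\ \omega(x+\chi_t)+\beta\}\tag{2.2}$$
*is M-concave.*

**Proof.** Clearly $\operatorname{dom}\omega'\neq\emptyset$. Fix $x,y\in\operatorname{dom}\omega'$ and $u\in\operatorname{supp}^+(x-y)$, and put
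$$D=\operatorname{supp}^-(x-y),\qquad x_v=x-\chi_u+\chi_v,\qquad y_v=y+\chi_u-\chi_v\quad(v\in V).$$
We need $v\in D$ with $\omega'(x)+\omega'(y)\le\omega'(x_v)+\omega'(y_v)$.

If the same term of (2.2) attains the maximum at both $x$ and $y$, then (EXC) for that term supplies $v$. By symmetry we may therefore assume that only the first term attains it at $x$, and only the second at $y$. For $v\in V$ define
$$F(v)=\omega(x_v+\chi_s)+\omega(y_v+\chi_t)+\alpha+\beta,$$
$$H(v)=\omega(x_v+\chi_t)+\omega(y_v+\chi_s)+\alpha+\beta.$$
Both are at most $\omega'(x_v)+\omega'(y_v)$. Moreover,
$$H(u)<F(u)=\omega'(x)+\omega'(y),\qquad F(t)=H(s).$$
The first relation follows from our assumption, as $x_u=x$ and $y_u=y$. The second holds because both sides evaluate $\omega$ at $x-\chi_u+\chi_s+\chi_t$ and at $y+\chi_u$.

Suppose that no $v\in D$ is as required. Then
$$F(v)<F(u)\quad(v\in D),\qquad\quad H(v)<F(u)\quad(v\in D\cup\{u\}).\tag{2.3}$$

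*First exchange.* We claim that $F(u)\le F(t)$. This is trivial if $u=t$. Otherwise consider the points $x+\chi_s$ and $y+\chi_t$ of $\operatorname{dom}\omega$. Their difference $x-y+\chi_s-\chi_t$ is positive at $u$, and its negative support lies in $D\cup\{t\}$. So (EXC) at $u$ gives $F(u)\le F(v)$ for some $v\in D\cup\{t\}$, and (2.3) forces $v=t$.

*Second exchange.* We now have $H(s)=F(t)\ge F(u)$. Thus $x_s+\chi_t$ and $y_s+\chi_s$ lie in $\operatorname{dom}\omega$, and $s\notin D\cup\{u\}$ by (2.3). The difference of these two points, $x-y-2\chi_u+\chi_s+\chi_t$, is therefore positive at $s$, and its negative support lies in $D\cup\{u\}$. So (EXC) at $s$ gives $v\in D\cup\{u\}$ with $H(v)\ge H(s)\ge F(u)$. This contradicts (2.3). ∎

**Remark 2.2.** For real-valued functions, Lemma 2.3 is contained in the theorem that induction through a network preserves M-concavity. That theorem is due to Murota [9], whose proof uses dual variables. Shioura [14] gave an algorithmic proof, and Kobayashi–Murota–Tanaka [7] gave one that decomposes the network into elementary splittings and aggregations. The idea of proceeding by elementary operations is the same here, but we need only a choice between two alternatives.

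The operation (2.2) has also appeared elsewhere. For valuated matroids it is a principal extension followed by a contraction; see Husić–Loho–Smith–Végh [6], where closure under principal extension is deduced from the induction theorem. Its version for M-convex sets corresponds to Brändén–Huh [1, Lemma 2.8], which is deduced from [7]. ∎

## 3. Optimality criteria

We state the two theorems of [10] under their original numbers. The data of (P) are as in Section 1; in particular, $\omega$ is M-concave. For $p:V\to R$, the reduced cost of an arc $a=(u,v)\in A$ is
$$\gamma_p(a)=\gamma(a)+p(u)-p(v).$$

**Theorem 3.1.** (Murota [10]) (1) *Let $\varphi$ be a feasible flow. It is optimal for* (P) *exactly when some $p:V\to R$ satisfies the following two conditions.*

(i) *$\varphi(a)=\underline c(a)$ for every arc with $\gamma_p(a)>0$, and $\varphi(a)=\overline c(a)$ for every arc with $\gamma_p(a)<0$.*

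(ii) *$\omega[p]$ attains its maximum over $\mathbb Z^V$ at $\partial\varphi$.*

(2) *If $p$ satisfies* (i) *and* (ii) *with one feasible flow, then the optimal flows are precisely the feasible flows that satisfy* (i) *and* (ii) *with this $p$.*

**Proof.** Given in Section 5. ∎

The auxiliary network $\mathcal N_\varphi$ of a feasible flow $\varphi$ has vertex set $V$. Its arc set is the disjoint union of the following three sets, with lengths $\gamma_\varphi$.

- $A^*_\varphi$ contains each $a\in A$ with $\varphi(a)<\overline c(a)$. Its length is $\gamma(a)$.
- $B^*_\varphi$ contains the reverse $\overline a$ of each $a\in A$ with $\varphi(a)>\underline c(a)$. Its length is $-\gamma(a)$.
- $C_\varphi$ contains each pair $(u,v)$ with $u\neq v$ and $\partial\varphi-\chi_u+\chi_v\in\operatorname{dom}\omega$. Its length is $-\omega(\partial\varphi,u,v)$.

**Theorem 3.2.** (Murota [10]) *Let $\varphi$ be a feasible flow. It is optimal for* (P) *exactly when every directed cycle of $\mathcal N_\varphi$ has nonnegative length.*

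**Proof.** Given in Section 5. ∎

**Remark 3.1.** The potential takes its values in $R$ itself, so it is integral when $R=\mathbb Z$. This costs nothing in our proof, which uses only addition, subtraction, and comparison in $R$. ∎

## 4. Intersection theorem

For comparison with [11] and [12], we recall how Theorem 3.1 specializes to the intersection theorem [10, Theorem 4.1].

**Theorem 4.1.** *Let $\omega_1,\omega_2:\mathbb Z^V\to R\cup\{-\infty\}$ be M-concave. A point $x^*\in\operatorname{dom}\omega_1\cap\operatorname{dom}\omega_2$ maximizes $\omega_1+\omega_2$ exactly when it maximizes both $\omega_1[-q]$ and $\omega_2[q]$ for some $q:V\to R$.*

**Proof.** Take two copies $V',V''$ of $V$. For each $v\in V$, join $v'$ to $v''$ by an arc of cost $0$ with capacities $-\infty$ and $+\infty$. The function $\omega(y',y'')=\omega_1(y')+\omega_2(-y'')$ inherits (EXC) from its two summands. A flow $x\in\mathbb Z^V$ has boundary $(x,-x)$ and cost $-\omega_1(x)-\omega_2(x)$.

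Apply Theorem 3.1 to the flow $x^*$. Condition (i) says that $p(v')=p(v'')$ for all $v$; call this value $-q(v)$. Condition (ii) then says that $x^*$ maximizes $\omega_1[-q]$ and $\omega_2[q]$. ∎

## 5. Proofs

Fix a feasible flow $\varphi$ and put $x=\partial\varphi$. Theorem 3.1(1) and Theorem 3.2 assert that the following statements are equivalent.

**(OPT)** $\varphi$ is optimal.

**(NNC)** $\mathcal N_\varphi$ has no directed cycle of negative length.

**(POT)** Some $p:V\to R$ satisfies (i) and (ii).

The new argument is the first implication below. The other two are routine and follow [10].

**(OPT) ⇒ (NNC).** Let $E=A^*_\varphi\cup B^*_\varphi$ be the set of residual arcs. For $S\subseteq E$ put
$$\partial S=\sum_{a=(u,v)\in S}(\chi_u-\chi_v),\qquad \gamma_\varphi(S)=\sum_{a\in S}\gamma_\varphi(a),$$
and for $T\subseteq E$ define
$$\omega_T(y)=\max_{S\subseteq T}\{\omega(y+\partial S)-\gamma_\varphi(S)\}\qquad(y\in\mathbb Z^V).\tag{5.1}$$
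Then $\omega_\emptyset=\omega$, and for $a=(s,t)\in E\setminus T$ we have
$$\omega_{T\cup\{a\}}(y+\chi_t)=\max\{\omega_T(y+\chi_s)-\gamma_\varphi(a),\ \omega_T(y+\chi_t)\}.$$
Adding the arcs one at a time, we see from Lemma 2.3 that $\Omega=\omega_E$ is M-concave.

Given $S\subseteq E$, add $1$ to $\varphi(a)$ for each $a\in S\cap A^*_\varphi$ and subtract $1$ from $\varphi(a)$ for each $\overline a\in S\cap B^*_\varphi$. The resulting flow respects the capacities and has boundary $x+\partial S$, and the total arc cost changes by $\gamma_\varphi(S)$. As $\varphi$ is optimal, $\omega(x+\partial S)-\gamma_\varphi(S)\le\omega(x)$, with equality for $S=\emptyset$. Hence
$$\Omega(x)=\omega(x).$$

For every arc $a=(u,v)$ of $\mathcal N_\varphi$ we have $\Omega(x-\chi_u+\chi_v)\ge\omega(x)-\gamma_\varphi(a)$. Indeed, in (5.1) we can take $S=\{a\}$ if $a\in E$, and $S=\emptyset$ if $a\in C_\varphi$. Therefore
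$$-\gamma_\varphi(a)\le\Omega(x,u,v).\tag{5.2}$$

Now let $Q$ be any directed cycle, with vertices $v_0,v_1,\dots,v_k=v_0$ and length $\gamma_\varphi(Q)$. By (5.2) and Lemma 2.2 applied to $\Omega$,
$$-\gamma_\varphi(Q)\le\sum_{i=1}^k\Omega(x,v_{i-1},v_i)\le\Omega(x,v_0,v_k)=0.$$

**(NNC) ⇒ (POT).** Let $p(v)$ be the least length of a simple directed path in $\mathcal N_\varphi$ that ends at $v$, the path without arcs being allowed. By (NNC), deleting cycles from a walk does not increase its length. Thus
$$\gamma_\varphi(a)+p(u)-p(v)\ge0\qquad\text{for every arc }a=(u,v)\text{ of }\mathcal N_\varphi.$$
On $A_\varphi^*$ this says that $\gamma_p(a)\ge0$ if $\varphi(a)<\overline c(a)$. On $B_\varphi^*$ it says that $\gamma_p(a)\le0$ if $\varphi(a)>\underline c(a)$. Together these give (i). On $C_\varphi$ it says that
$$\omega[p](x,u,v)=\omega(x,u,v)-p(u)+p(v)\le0.$$
For all other pairs $(u,v)$, the value $\omega[p](x,u,v)$ is $0$ or $-\infty$. Lemma 2.1 applied to $\omega[p]$ now gives (ii).

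**(POT) ⇒ (OPT), and Theorem 3.1(2).** Every flow $\psi$ satisfies
$$\sum_{a\in A}\gamma_p(a)\psi(a)=\sum_{a\in A}\gamma(a)\psi(a)+\langle p,\partial\psi\rangle.$$
For feasible $\psi$ it follows that
$$\Gamma(\psi)-\Gamma(\varphi)=\sum_{a\in A}\gamma_p(a)\bigl(\psi(a)-\varphi(a)\bigr)+\bigl(\omega[p](\partial\varphi)-\omega[p](\partial\psi)\bigr).$$
By (i) and (ii), every term on the right is nonnegative, so $\varphi$ is optimal. Furthermore, $\psi$ is optimal exactly when all these terms vanish. This means that $\psi(a)=\varphi(a)$ whenever $\gamma_p(a)\ne0$ and that $\partial\psi$ maximizes $\omega[p]$, which are conditions (i) and (ii) for $\psi$. This proves Theorems 3.1 and 3.2. ∎

**Remark 5.1.** Up to sign and an additive constant, $\Omega(x+b)$ is the optimal value of (P) when the argument of $\omega$ is shifted by $b$ and the flow on each arc is kept within one unit of $\varphi$. Obtaining duality from the concavity of such a value function is a classical idea (Rockafellar [13]). In discrete form it is used by Danilov–Koshevoy–Murota [2], who obtain equilibrium prices from the concavity of an aggregate function. The restriction to one unit per arc makes Lemma 2.3 sufficient, and it ensures that the maximum in (5.1) exists for every $R$. ∎

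## References

[1] P. Brändén and J. Huh: Lorentzian polynomials, *Annals of Mathematics* **192** (2020), 821–891.

[2] V. Danilov, G. Koshevoy, and K. Murota: Discrete convexity and equilibria in economies with indivisible goods and money, *Mathematical Social Sciences* **41** (2001), 251–273.

[3] A. W. M. Dress and W. Wenzel: Valuated matroids, *Advances in Mathematics* **93** (1992), 214–250.

[4] J. Edmonds and R. Giles: A min-max relation for submodular functions on graphs, *Annals of Discrete Mathematics* **1** (1977), 185–204.

[5] S. Fujishige: *Submodular Functions and Optimization*, North-Holland, 1991.

[6] E. Husić, G. Loho, B. Smith, and L. A. Végh: On complete classes of valuated matroids, arXiv:2107.06961; extended abstract in *Proc. SODA 2022*.

[7] Y. Kobayashi, K. Murota, and K. Tanaka: Operations on M-convex functions on jump systems, *SIAM Journal on Discrete Mathematics* **21** (2007), 107–129.

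[8] K. Murota: Valuated matroid intersection, I: optimality criteria, *SIAM Journal on Discrete Mathematics* **9** (1996), 545–561.

[9] K. Murota: Convexity and Steinitz's exchange property, *Advances in Mathematics* **124** (1996), 272–311.

[10] K. Murota: Submodular flow problem with a nonseparable cost function, *Combinatorica* **19** (1999), 87–109.

[11] K. Murota: *Discrete Convex Analysis*, SIAM, Philadelphia, 2003.

[12] K. Murota: A proof of the M-convex intersection theorem, *RIMS Kôkyûroku* **1371** (2004), 13–19; also METR 2004-03, University of Tokyo.

[13] R. T. Rockafellar: *Conjugate Duality and Optimization*, SIAM, Philadelphia, 1974.

[14] A. Shioura: A constructive proof for the induction of M-convex functions through networks, *Discrete Applied Mathematics* **82** (1998), 271–278.
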